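\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}

\title{Staggered Clustering for Distributed Coloring of\\ Perfect Graphs and Other Hereditary Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On general $n$-vertex graphs, the best approximation ratio for the chromatic number $\chi$ in polylogarithmically many $\LOCAL$ rounds is $\Theta(\log n/\log\log n)$. We characterize the hereditary graph classes that can instead be colored, for every $\eps\in(0,1]$, with $(1+\eps)\chi+\poly(\eps^{-1}\log n)$ colors in $\poly(\eps^{-1}\log n)$ rounds. They are exactly the classes in which $\chi$ agrees, up to an error of the same form, with the largest chromatic number of a ball of radius $\poly(\eps^{-1}\log n)$. One deterministic algorithm serves all of these classes.

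On perfect graphs with clique number $\omega$, the algorithm uses $(1+\eps)\omega+O(\log n/\log\log n)$ colors and $\eps^{-1}\polylog n$ rounds. The additive term is optimal for polylogarithmic time. For known $\omega$ and $1\le j\le\log n$, we also obtain $\omega+j$ colors in $\omega\, n^{1/(j+1)}\polylog n$ rounds, which is tight up to polylogarithmic factors for even $\omega\le\polylog n$.

Our tool is a sequence of low-diameter clusterings in which each vertex is close to only a few cluster boundaries in total. For constant $\eps$, a faster version of it gives $(1+\eps)k+\tO(\log^2 n)$ colors in $\tO(\log^2 n)$ deterministic rounds, where $k$ is a known bound on either the clique number of a perfect graph or the degeneracy of an arbitrary graph.
\end{abstract}

\section{Introduction}

Our setting is the $\LOCAL$ model~\cite{Linial}. The vertices of a simple graph $G=(V,E)$ are processors with distinct $O(\log n)$-bit identifiers, where $n\ge16$ is a commonly known upper bound on $|V|$. They communicate with their neighbors in synchronous rounds, with no limit on message size or local computation. A randomized algorithm may fail with probability at most $n^{-2}$.

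A \emph{coloring with $q$ colors} is a proper vertex coloring by positive integers that are at most $q$. We write $B_G(v,r)$, or just $B(v,r)$, for the set of vertices within distance $r$ of $v$. We use $\log$ for the binary logarithm, and $\tO(\cdot)$ hides $\poly(\log\log n)$ factors.

In this model, any existence theorem can be applied by brute force inside a cluster of small diameter. The difficulty is to make the solutions of different clusters fit together. Chang and Dolatabadi~\cite{CD} recently did this for list edge coloring by means of \emph{introvert clustering}, in which each clustered vertex has almost half of its neighbors in its own cluster. For large maximum degree $\Delta$, they turned an existential bound of $(1+\eps)\Delta$ colors into a distributed bound of $(\frac32+\eps)\Delta$. The loss comes from the fraction $\frac12$, which they showed cannot be increased. They proposed looking for decompositions with other local guarantees.

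We ask when an existence theorem can be made distributed with \emph{no} constant-factor loss. We answer this for vertex coloring of hereditary classes, up to polylogarithmic additive terms.

\subsection{Perfect Graphs}

A graph is \emph{perfect} if the chromatic number $\chi$ of each induced subgraph equals its clique number $\omega$. Examples include bipartite graphs and their line graphs, chordal graphs, comparability graphs, and the complements of all of these. Perfection thus captures the theorems of K\H{o}nig, Mirsky, and Dilworth, and it is a natural first test of our question.

\paragraph{General graphs.}
Covering and packing problems such as minimum dominating set have $(1+\eps)$-approximations in $\poly(\eps^{-1}\log n)$ rounds on all graphs~\cite{GKM}. Coloring is different. Coiteux-Roy et al.~\cite{CR} color any graph with $\ell(\chi-1)+1$ colors in $n^{1/\ell}\polylog n$ rounds and prove a nearly matching lower bound. The best ratio in polylogarithmic time is therefore $\Theta(\log n/\log\log n)$.

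\paragraph{Special classes.}
Ratios close to $1$ are known for interval graphs~\cite{HK} and chordal graphs~\cite{KZ}, through their path-like and tree-like structure. They are also known for line graphs of simple graphs of large degree, through edge coloring~\cite{GKMU}. For perfect graphs as a whole, we know of no earlier bound better than the one for general graphs. We show that the factor $\ell$ in that bound can be made additive.

\begin{theorem}[Perfect graphs]\label{thm:perfect}
A perfect graph with clique number $\omega$ can be colored deterministically
\begin{enumerate}[label=(\alph*)]
\item with $\omega+j$ colors in $\omega\, n^{1/(j+1)}\polylog n$ rounds, for every integer $1\le j\le\log n$;
\item with $(1+\eps)\omega+O(\log n/\log\log n)$ colors in $\eps^{-1}\polylog n$ rounds, for every $\eps\in(0,1]$;
\item with $(1+\eps)\omega+\tO(\log^2 n)$ colors in $\tO(\log^2 n)$ rounds, for every constant $\eps\in(0,1]$.
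\end{enumerate}
The vertices know $\omega$ in (a) and (c). They do not need it in (b).
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\omega\ge2$ be even and let $j\ge1$ be an integer. If a randomized $T$-round algorithm colors every perfect graph with clique number $\omega$ and at most $n$ vertices with $\omega+j$ colors, then
\[
T+3\ge\Bigl(\frac{2n}{3\omega}\Bigr)^{1/(j+1)}
\qquad\text{and}\qquad
T+4\ge\min\Bigl\{\frac{\omega}{2j},\frac n\omega\Bigr\}.
\]
\end{theorem}

By the first inequality, part (a) is tight up to polylogarithmic factors for even $\omega\le\polylog n$. It also shows that polylogarithmic time requires $\Omega(\log n/\log\log n)$ extra colors for every even $\omega\le\sqrt n$. The second inequality, with $\omega\approx\sqrt n$, shows that the factor $\eps^{-1}$ in part (b) is necessary for $\eps\ge n^{-1/3}$. Table~\ref{tab:comparison} compares the upper bounds.

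\begin{table}[ht]
\centering
\caption{Deterministic algorithms for approximately optimal coloring.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Graphs & Colors & Rounds & Reference\\
\midrule
All & $\ell(\chi-1)+1$ & $n^{1/\ell}\polylog n$ & \cite{CR}\\
Interval & $(1+\eps)\omega+O(1)$ & $O(\eps^{-1}\log^* n)$ & \cite{HK}\\
Chordal & $(1+\eps)\omega+O(1)$ & $O(\eps^{-1}\log n)$ & \cite{KZ}\\
\midrule
Perfect & $\omega+\ell-1$ & $\omega\, n^{1/\ell}\polylog n$ & Theorem~\ref{thm:perfect}(a)\\
Perfect & $(1+\eps)\omega+O(\log n/\log\log n)$ & $\eps^{-1}\polylog n$ & Theorem~\ref{thm:perfect}(b)\\
Perfect & $(1+\eps)\omega+\tO(\log^2 n)$, constant $\eps$ & $\tO(\log^2 n)$ & Theorem~\ref{thm:perfect}(c)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Hereditary Classes}

The proof of Theorem~\ref{thm:perfect} uses no structure theory. It needs only that a large chromatic number is always visible in a small ball. For a graph $H$, let
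\[
\chi_r(H)=\max_{v\in V(H)}\chi\bigl(H[B_H(v,r)]\bigr),
\]
with $\chi_r(H)=0$ if $H$ has no vertices.

\begin{definition}\label{def:local}
Let $r\ge1$ and $g\ge0$ be integers, and let $\delta\ge0$. A graph is \emph{$(r,\delta,g)$-local} if each of its induced subgraphs $H$ satisfies $\chi(H)\le(1+\delta)\chi_r(H)+g$.
\end{definition}

A clique lies in a ball of radius $1$, so perfect graphs are $(1,0,0)$-local. Parts (b) and (c) of Theorem~\ref{thm:perfect} are therefore special cases of the next result.

\begin{theorem}[From existence to algorithms]\label{thm:transfer}
Let $\eps\in(0,1]$, and let $G$ be $(r,\delta,g)$-local, with $\eps,r,\delta,g$ known to the vertices.
\begin{enumerate}[label=(\alph*)]
\item If $\delta\le\eps^2/(25\log n)$, then $G$ can be colored with
\[
(1+\eps)\chi(G)+O\Bigl(\Bigl(1+\frac g\eps\Bigr)\frac{\log n}{\log\log n}\Bigr)
\]
colors in $r\eps^{-1}\polylog n$ deterministic rounds, without knowledge of $\chi(G)$.
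\item If $\delta=0$, $\eps$ is constant, and a bound $k\ge\chi(G)$ is known, then $G$ can be colored with $(1+\eps)k+(g+1)\,\tO(\log^2 n)$ colors in $r\cdot\tO(\log^2 n)$ deterministic rounds.
\end{enumerate}
\end{theorem}

The dependence on $g$ in part (a) is optimal for constant $\eps$ and $2\le g\le\polylog n$. Indeed, every $g$-colorable graph is $(1,0,g)$-local, and these graphs require $\Omega(g\log n/\log\log n)$ colors in polylogarithmic time~\cite[Theorem~1.3]{CR}.

\paragraph{The converse.}
A standard way to prove a coloring lower bound, going back to Linial~\cite{Linial}, is to exhibit a graph that needs many more colors than any of its balls. Our main result says that, for the following kind of approximation scheme, this is the only obstruction, and that the offending graphs can be found inside the class itself. A class is \emph{hereditary} if it is closed under taking induced subgraphs.

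\begin{theorem}[Characterization]\label{thm:char}
Let $\mathcal G$ be a hereditary class, and write $Q=\lceil(\eps^{-1}\log n)^a\rceil$. The following are equivalent. Each is asserted for some constant $a\ge1$, all $\eps\in(0,1]$, all $n\ge16$, and all $G\in\mathcal G$ with at most $n$ vertices.
\begin{enumerate}[label=(\roman*)]
\item $\chi(G)\le(1+\eps)\chi_Q(G)+Q$.
\item A deterministic algorithm, given $n$ and $\eps$, colors $G$ with $(1+\eps)\chi(G)+Q$ colors in $Q$ rounds.
\item A randomized algorithm with shared randomness, given $n$, $\eps$, and any integer $k\ge\chi(G)$, colors $G$ with $(1+\eps)k+Q$ colors in $Q$ rounds.
\end{enumerate}
\end{theorem}

Condition (i) does not mention algorithms. For other locally checkable problems, existence theorems need not yield fast algorithms. For example, every graph has a locally maximum cut, yet finding one takes $\Omega(\sqrt n)$ rounds~\cite{Potential}.

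Condition (i) follows from a small integrality gap. Let $\chi_f$ be the fractional chromatic number.

\begin{corollary}\label{cor:lp}
Suppose that all graphs in a hereditary class satisfy $\chi\le\chi_f+A\chi_f^{1-\gamma}$ for constants $A\ge1$ and $\gamma\in(0,1]$. Then the class satisfies the conditions of Theorem~\ref{thm:char}.
\end{corollary}

For instance, King and Reed~\cite{KR} proved $\chi\le\chi_f+3\sqrt{\chi_f}$ for quasi-line graphs, the graphs in which each neighborhood is covered by two cliques.

\subsection{Degenerate Graphs}

A graph is \emph{$d$-degenerate} if its vertices can be ordered so that each has at most $d$ earlier neighbors. Greedy coloring in this order uses $d+1$ colors. The distributed bounds that we know of are twice as large: $(2+\eps)d+1$ colors in $O(d\log n)$ rounds for constant $\eps$~\cite{BE}, and $2d$ colors in $\poly(d,\log n)$ rounds for $d\ge2$~\cite{ABBE}.

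The graph behind the $\frac12$ barrier of~\cite{CD} also explains this factor of two. It is a long chain of independent sets of size $d$, with consecutive sets completely joined. The chain is $d$-degenerate, but away from its ends it looks like a $2d$-regular graph. So no fast algorithm can assign ranks under which every vertex has fewer than $2d$ earlier neighbors. For large $d$, coloring escapes this barrier.

\begin{theorem}[Degenerate graphs]\label{thm:degenerate}
For every constant $\eps\in(0,1]$ and known $d$, every $d$-degenerate graph can be colored with $(1+\eps)d+\tO(\log^2 n)$ colors in $\tO(\log^2 n)$ deterministic rounds.
\end{theorem}

\subsection{Our Technique: Staggered Clustering}

In general, a low-diameter clustering must leave some vertices at a boundary. We use many clusterings and place their boundaries so that no vertex is close to many of them. The \emph{weak diameter} of a vertex set is the largest distance in $G$ between two of its members.

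\begin{definition}[Staggered decomposition]\label{def:staggered}
An \emph{$(m,s,r,D)$-staggered decomposition} consists of $m$ \emph{layers} $\mathcal C_1,\dots,\mathcal C_m$. Each layer is a collection of possibly overlapping vertex sets called \emph{clusters}, and each cluster is partitioned into a \emph{core} and a \emph{rim}. We require the following.
\begin{description}
\item[Low diameter.] All clusters have weak diameter at most $D$.
\item[Covering.] In each layer, each ball $B(v,r)$ is contained in some cluster.
\item[Separated cores.] In each layer, the cores of distinct clusters are disjoint and non-adjacent.
\item[Few rims.] Each ball $B(v,r)$ meets the rims of at most $s$ clusters, counted over all layers.
\end{description}
Each vertex knows the clusters that contain it, and whether it lies in their cores or rims.
\end{definition}

Thus, in all but $s$ layers, a vertex has its entire $r$-ball inside one core. Our sharpest bounds need some additional structure.

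\begin{definition}[Grades]\label{def:graded}
A staggered decomposition \emph{has $\ell$ grades} if each cluster has a grade in $[\ell]$, known to its vertices, such that the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item Clusters of grade $\ell$ have empty rims. The rims of distinct clusters of equal grade are at distance more than $2r$, even if the clusters belong to different layers.
\item If $C\in\mathcal C_t$ meets $C'\in\mathcal C_{t'}$ and $t<t'$, then the grade of $C'$ is at most the grade of $C$.
\item The clusters of each grade are divided into known \emph{families}. The unions of these families are pairwise disjoint and have weak diameter at most $D$.
\end{enumerate}
\end{definition}

We give two constructions. In the first, the number of rims near a vertex does not grow with the number of layers. The second is faster.

\begin{theorem}[Graded construction]\label{thm:graded}
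For all integers $m,r\ge1$ and $1\le\ell\le2\log n$, an $(m,\ell-1,r,D)$-staggered decomposition with $\ell$ grades and $D=O(mr\,n^{1/\ell}\log n)$ can be computed in $mr\,n^{1/\ell}\polylog n$ deterministic rounds.
\end{theorem}

\begin{theorem}[Fast construction]\label{thm:fast}
For every constant $\eta\in(0,1)$ and every integer $r\ge1$, an $(m,\eta m,r,D)$-staggered decomposition with $m=\tO(\log n)$ and $D=r\cdot\tO(\log n)$ can be computed in $r\cdot\tO(\log^2 n)$ deterministic rounds.
\end{theorem}

\paragraph{Why staggering helps.}
Optimal colorings of two overlapping clusters may be unrelated, and we never try to reconcile them. Each cluster commits to only a few classes of its coloring and forgets the others. The forgotten classes certify that the uncolored part of every small ball now needs fewer colors. Definition~\ref{def:local} turns these separate certificates into a coloring of each cluster of the next layer, and the process repeats. Conflicts arise only on rims. Since a ball meets few rims, few extra colors resolve them.

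\paragraph{Origins of the ideas.}
The closest earlier argument is in descriptive combinatorics. To prove a Borel version of K\H{o}nig's edge coloring theorem, Bowen and Weilacher~\cite{BW} remove one matching at a time, cut along spheres of different radii, and spend one extra color on each family of spheres. Theorems~\ref{thm:graded} and~\ref{thm:perfect}(a) adapt this scheme. Our main additional step is to measure progress by the chromatic numbers of balls and to remove color classes in batches. This eliminates the need for a min-max formula and leads to an exact converse. Theorem~\ref{thm:fast} uses geometrically distributed radii, as in~\cite{LS,Bartal}. Theorem~\ref{thm:degenerate} uses the observation of Bera, Chakrabarti, and Ghosh~\cite{BCG} that a random vertex partition divides the degeneracy almost evenly.

\subsection{Roadmap}

Section~\ref{sec:coloring} proves Theorems~\ref{thm:perfect} and~\ref{thm:transfer}. Section~\ref{sec:char} proves the lower bounds and the characterization. Section~\ref{sec:degenerate} treats degenerate graphs. The two decompositions are constructed in Section~\ref{sec:construction}, and Section~\ref{sec:conclusion} lists open problems.

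\section{Coloring by Peeling}\label{sec:coloring}

In this section $G$ is $(r,\delta,g)$-local. Call $W\subseteq V$ \emph{locally $k$-colorable} if $\chi(G[W\cap B_G(v,r)])\le k$ for all $v\in V$. Each $r$-ball of $G[W]$ is contained in one of these sets. Definition~\ref{def:local} therefore gives
\begin{equation}\label{eq:localglobal}
W\text{ is locally $k$-colorable}\quad\Longrightarrow\quad\chi(G[W])\le(1+\delta)k+g.
\end{equation}

\subsection{Peeling Inside the Clusters}

\begin{lemma}[Peeling]\label{lem:peel}
Suppose that an $(m,s,r,D)$-staggered decomposition and positive integers $b_1,\dots,b_m$ are given. Put $k_0=0$, $k_t=b_1+\dots+b_t$, and $p_t=\lfloor b_t+\delta k_t+g\rfloor$. Let $W$ be locally $k_m$-colorable.

In $O(mD)$ deterministic rounds, every cluster $C\in\mathcal C_t$, for all $t\in[m]$, can compute a set $X_C\subseteq W\cap C$ and a proper coloring $\psi_C\colon X_C\to[p_t]$ such that
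\begin{itemize}
\item the sets $X_C$ cover $W$, and
\item $X_C=\emptyset$ whenever $C\in\mathcal C_t$ and $k_{t-1}\ge\chi(G)$.
\end{itemize}
If the decomposition has $\ell$ grades, then $O(\ell D)$ rounds suffice.
\end{lemma}

\begin{proof}
Set $W_m=W$ and process the layers in the order $t=m,m-1,\dots,1$. We maintain that $W_t$ is locally $k_t$-colorable.

\paragraph{One layer.}
Every $C\in\mathcal C_t$ gathers $G[W_t\cap C]$ and computes an optimal coloring $\varphi_C$ of it by the integers $1,2,\dots$. Define
\[
X_C=\{v\in W_t\cap C:\varphi_C(v)>k_{t-1}\},\qquad
\psi_C=\varphi_C-k_{t-1}\ \text{ on }X_C,\qquad
W_{t-1}=W_t\setminus\bigcup_{C\in\mathcal C_t}X_C.
\]
By~\eqref{eq:localglobal}, $\varphi_C$ uses at most $(1+\delta)k_t+g$ colors, so $\psi_C$ takes values in $[p_t]$. It also uses at most $\chi(G)$ colors, which gives the second property.

\paragraph{The invariant.}
Fix $v\in V$, and take $C\in\mathcal C_t$ with $B(v,r)\subseteq C$. Then
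\[
W_{t-1}\cap B(v,r)\subseteq(W_t\cap C)\setminus X_C,
\]
and $\varphi_C$ colors the right-hand side with $k_{t-1}$ colors. Hence $W_{t-1}$ is locally $k_{t-1}$-colorable. In particular, $W_0$ is locally $0$-colorable and thus empty, so the sets $X_C$ cover $W$.

\paragraph{Distributed implementation.}
The clusters of one layer work in parallel, in $O(D)$ rounds. This gives the bound $O(mD)$.

If there are grades, we carry out the same computation one grade at a time, in increasing order. To find $W_t\cap C$, a cluster $C\in\mathcal C_t$ needs only the sets $X_{C'}$ of the clusters $C'$ that meet $C$ and lie in layers $t'>t$. By (G2) and (G3), each such $C'$ has a smaller grade or belongs to the family of $C$. Once the smaller grades are finished, each family can therefore gather its data in $O(D)$ rounds and handle all of its clusters locally, in decreasing order of $t$.
\end{proof}

\subsection{The Coloring Algorithm}

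\begin{lemma}\label{lem:count}
In Lemma~\ref{lem:peel}, suppose that the decomposition has $\ell$ grades, that $b_1\le\dots\le b_m$, and that $k_m\ge\chi(G)$. Let $\tau\ge1$ be the smallest index with $k_\tau\ge\chi(G)$. Then $G$ can be colored with
\[
p_1+\dots+p_\tau+(\ell-1)p_\tau
\]
colors in $O(\ell D)$ rounds, without knowledge of $\tau$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:peel} with $W=V$. Each vertex $v$ chooses one cluster $C$ with $v\in X_C$. Let $t$ be its layer and $i$ its grade. The vertex takes the label
\[
(\mathrm{core},t,\psi_C(v))\ \text{ if $v$ is in the core of $C$},\qquad
(\mathrm{rim},i,\psi_C(v))\ \text{ otherwise}.
\]
Two adjacent vertices with the same label must have chosen the same cluster. For core labels this follows from the separation of cores, and for rim labels from (G1). Since each $\psi_C$ is proper, no such pair exists.

For $t\in[m]$, let $S_t$ consist of the labels $(\mathrm{core},t',x)$ with $t'\le t$ and $x\le p_{t'}$, and the labels $(\mathrm{rim},i,x)$ with $i\le\ell-1$ and $x\le p_t$. The numbers $p_t$ are nondecreasing, so $S_1\subseteq\dots\subseteq S_m$. All vertices know these sets. They number the labels in a fixed way that makes each $S_t$ an initial segment of the positive integers. The sets $X_C$ in layers above $\tau$ are empty, so every label in use lies in $S_\tau$, which has the stated size.
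\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}(a)]
Here $r=1$ and $\delta=g=0$. Use Theorem~\ref{thm:graded} with $m=\omega$ and $\ell=j+1$, and let all $b_t$ equal $1$. Then all $p_t$ equal $1$, and Lemma~\ref{lem:count} gives $\omega+j$ colors in $\omega\,n^{1/(j+1)}\polylog n$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(a)]
Let $\ell=\lceil\log n/\log\log n\rceil$, so that $\ell\le\log n$ and $n^{1/\ell}\le\log n$. Put $\theta=\eps/5$ and $\eta=\theta/\ell$. The assumption on $\delta$ implies $\delta\le\theta\eta$. Define recursively
\[
b_t=1+\lfloor\eta k_{t-1}+g/\theta\rfloor.
\]
This sequence is nondecreasing, and $k_t\ge(1+\eta)^{t-1}$. Hence $k_m\ge n\ge\chi(G)$ for some $m=O(\eta^{-1}\log n)$. Theorem~\ref{thm:graded} and Lemma~\ref{lem:count} then take $r\eps^{-1}\polylog n$ rounds in total.

It remains to count the colors. We have
\[
\delta k_t+g=\delta b_t+\delta k_{t-1}+g\le\theta b_t+\theta(\eta k_{t-1}+g/\theta)\le2\theta b_t,
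\]
so $p_t\le(1+2\theta)b_t$. Since $k_{\tau-1}<\chi(G)$, the number of colors is at most
\[
(1+2\theta)(k_{\tau-1}+\ell b_\tau)
\le(1+2\theta)\bigl((1+\theta)\chi(G)+\ell(1+g/\theta)\bigr).
\]
As $(1+2\theta)(1+\theta)\le1+\eps$, this proves the claim.
\end{proof}

\subsection{A Faster Algorithm}

Without grades, the rims cannot be colored directly. We show that they form an easier instance of the same problem, and we iterate.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(b)]
Apply Theorem~\ref{thm:fast} with $\eta=\eps/4$. Put $M=m(g+1)$ and $K_h=\eta^hk+M$. The algorithm runs in phases $h=0,1,\dots$, each with a fresh palette. At the start of phase $h$, the set $W$ of uncolored vertices is locally $K_h$-colorable. This holds for $h=0$.

\paragraph{One phase.}
Apply Lemma~\ref{lem:peel} to $W$, with every $b_t$ equal to $b=\lceil K_h/m\rceil$. Then $p_t=b+g$. If a vertex $v$ lies in both $X_C$ and the core of $C$ for some cluster $C\in\mathcal C_t$, it chooses one such cluster and takes the color $(t,\psi_C(v))$. As in Lemma~\ref{lem:count}, this is proper. The palette has size $m(b+g)\le K_h+M$.

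Every other vertex of $W$ lies in both $X_C$ and the rim of $C$ for some $C$. A ball of radius $r$ meets at most $\eta m$ rims, so its uncolored vertices are covered by at most $\eta m$ sets $X_C$. They therefore induce a graph of chromatic number at most
\[
\eta m(b+g)\le\eta(\eta^hk+2M)\le K_{h+1}.
\]

\paragraph{The remaining vertices.}
Take an ordinary network decomposition with $\ell_0=O(\log n)$ classes (Lemma~\ref{lem:nd}(a) below, with $q=1$). Stop after $H=O(\log\log n)$ phases, where $\ell_0\eta^H\le\eps/2$. By~\eqref{eq:localglobal}, each block of this decomposition can color its remaining vertices with $K_H+g$ colors. Use a fresh palette for each class.

The total number of colors is at most
\[
\sum_{h<H}(\eta^hk+2M)+\ell_0(\eta^Hk+2M)
\le\frac{k}{1-\eta}+\frac{\eps k}{2}+O(M\log n)
\le(1+\eps)k+(g+1)\,\tO(\log^2 n).
\]
The phases take $O(HmD)=r\cdot\tO(\log^2 n)$ rounds, and both decompositions are computed within the same bound.
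\end{proof}

\section{Lower Bounds and the Characterization}\label{sec:char}

We use Linial's indistinguishability argument~\cite{Linial} in the following form; see also~\cite{CR}.

\begin{lemma}\label{lem:indist}
Fix a $T$-round randomized algorithm, possibly with shared randomness, and fix its input parameters. Let $G$ have at most $n$ vertices. Suppose that for every vertex $v$, the algorithm colors $G[B(v,T+2)]$ with $q$ colors with probability greater than $1-1/n$. Then $\chi(G)\le q$.
\end{lemma}

\begin{proof}
Run the algorithm on $G$. The vertices within distance $T+1$ of $v$ have the same initial information in $G$ as in $G[B(v,T+2)]$. So the outputs of $v$ and its neighbors have the same joint distribution in the two graphs. The probability that $v$ outputs an invalid color, or the color of a neighbor, is therefore less than $1/n$. By the union bound, some execution colors all of $G$ properly.
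\end{proof}

\subsection{The Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (i) with constant $a$, and fix $\eps$ and $n$. Put $\delta=\eps^2/(25\log n)$ and $r=g=\lceil(\delta^{-1}\log n)^a\rceil$. The class is hereditary, so (i), applied with $\delta$ in place of $\eps$, shows that every member with at most $n$ vertices is $(r,\delta,g)$-local. Both $r$ and $g$ are polynomial in $\eps^{-1}\log n$. Hence Theorem~\ref{thm:transfer}(a) gives (ii).

Clearly (ii) implies (iii). Assume (iii), take $G\in\mathcal G$ with at most $n$ vertices, and put $k=\chi_{Q+2}(G)$. Every graph $G[B(v,Q+2)]$ is a $k$-colorable member of $\mathcal G$, so the algorithm with parameter $k$ is correct on it. Lemma~\ref{lem:indist} gives $\chi(G)\le(1+\eps)\chi_{Q+2}(G)+Q$. Since $\chi_r(G)$ is nondecreasing in $r$, condition (i) holds with $a+1$ in place of $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
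We first show, by the standard ball-growing argument of~\cite{LS}, that every graph $G$ with at most $n$ vertices satisfies
\begin{equation}\label{eq:fractional}
\chi_f(G)\le n^{1/(r+1)}\chi_r(G).
\end{equation}
By linear programming duality, there are vertex weights $w\ge0$ of total weight $\chi_f(G)$ under which every independent set has weight at most $1$.

While some weight remains, take a heaviest remaining vertex $v$, and let $B_x$ be its ball of radius $x$ in the remaining graph. All of these balls have weight between $w(v)$ and $nw(v)$. So some $x\in\{0,\dots,r\}$ satisfies $w(B_{x+1})\le n^{1/(r+1)}w(B_x)$. Keep an independent subset of $B_x$ of weight at least $w(B_x)/\chi_r(G)$, and delete $B_{x+1}$. The union of the kept sets is independent and has weight at least $\chi_f(G)/(n^{1/(r+1)}\chi_r(G))$. This proves~\eqref{eq:fractional}.

Distinguishing whether $\chi_f^\gamma\ge3A/\eps$, we obtain from the hypothesis that
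\[
\chi\le(1+\eps/3)\chi_f+A(3A/\eps)^{1/\gamma}.
\]
For a large enough constant $a$, the last term is at most $Q$, and $n^{1/(Q+1)}\le1+\eps/3$. Now~\eqref{eq:fractional} and $(1+\eps/3)^2\le1+\eps$ give condition (i).
\end{proof}

\subsection{Lower Bounds for Perfect Graphs}

The \emph{generalized Mycielskian} $M_h(F)$ of a graph $F$ has vertex set $(V(F)\times\{0,\dots,h-1\})\cup\{z\}$. For each ordered pair $(u,v)$ of adjacent vertices of $F$, it joins $(u,0)$ to $(v,0)$, and it joins $(u,i)$ to $(v,i+1)$ for $0\le i<h-1$. It also joins $z$ to every vertex $(u,h-1)$. Stiebitz proved that $i$ applications of this operation to $K_2$ produce a graph of chromatic number $i+2$; see~\cite{GJS}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $h=T+3$ and $c=\omega/2$. Let $F$ be a graph with no isolated vertices and no odd closed walk shorter than $2h+1$. Form $F^*$ by replacing each vertex by a clique of size $c$ and completely joining the cliques of adjacent vertices.

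\paragraph{The balls are valid inputs.}
Each ball of radius $T+2$ in $F$ induces a bipartite graph. Otherwise, some edge would join two vertices equidistant from the center, giving an odd closed walk of length at most $2T+5<2h+1$.

A ball of radius $T+2$ in $F^*$ thus arises from a bipartite graph by replacing vertices with cliques, and it has clique number $\omega$. It is also perfect. Indeed, in an induced subgraph with clique number $w$, give each clique on one side an initial segment of $[w]$, and each clique on the other side a final segment. By Lemma~\ref{lem:indist},
\begin{equation}\label{eq:cheat}
c\,|V(F)|\le n\quad\Longrightarrow\quad\chi(F^*)\le\omega+j.
\end{equation}

\paragraph{The first inequality.}
Obtain $F$ from $K_2$ by $j+1$ applications of $M_h$. Then $\chi(F)=j+3$. Each application multiplies the quantity $|V|+1$ by at most $h$, so $|V(F)|\le3h^{j+1}$.

The operation creates no odd closed walk shorter than $2h+1$. A walk that avoids $z$ projects to a walk of the same length in the previous graph. An odd closed walk through $z$ must use an edge inside level $0$, because the other edges form a bipartite graph, and level $0$ is at distance $h$ from $z$.

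We bound $\chi(F^*)$ by an inequality of Stahl~\cite{Stahl}, whose short proof we include. A coloring of $F^*$ with $q$ colors assigns a $c$-element set $S_u\subseteq[q]$ to each $u\in V(F)$, with disjoint sets for adjacent vertices. Give $u$ the color $\min\{\min S_u,\,q-2c+2\}$. Two vertices of the same color have intersecting sets; for the last color, this is because both sets lie among the top $2c-1$ elements of $[q]$. Hence $\chi(F)\le q-2c+2$, and so $\chi(F^*)\ge\omega+j+1$. By~\eqref{eq:cheat}, $3ch^{j+1}>n$, which gives the first inequality.

\paragraph{The second inequality.}
Let $F$ be the cycle of length $2h+1$. Independent sets of $F^*$ have at most $h$ vertices, so $\chi(F^*)\ge c(2h+1)/h=\omega+\omega/(2h)$. By~\eqref{eq:cheat}, either $c(2h+1)>n$ or $\omega/(2h)\le j$. In both cases $h+1\ge\min\{\omega/(2j),n/\omega\}$.
\end{proof}

\section{Degenerate Graphs}\label{sec:degenerate}

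This application uses all layers at once. Each vertex chooses a layer, and each layer has its own palette.

\begin{proof}[Proof of Theorem~\ref{thm:degenerate}]
Apply Theorem~\ref{thm:fast} with $r=1$ and $\eta=\eps/4$. Call a layer \emph{good} for $v$ if $v$ lies in one of its cores. In every other layer $v$ lies in a rim, so at least $(1-\eta)m$ layers are good for $v$.

Each core orders its vertices so that each has at most $d$ earlier neighbors in the core. If layer $t$ is good for $v$, let $N_t(v)$ be the set of these earlier neighbors of $v$.

\paragraph{Choosing the layers.}
Suppose first that every vertex $u$ independently chooses a uniformly random good layer $t(u)$. For each layer $t$ that is good for $v$, let $Y_{v,t}$ count the vertices $u\in N_t(v)$ with $t(u)=t$. This is a sum of independent indicators with mean at most $\mu=d/((1-\eta)m)$. Therefore
\[
\Phi=\sum_{v,t}(1+\eta)^{Y_{v,t}}
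\qquad\text{satisfies}\qquad
\mathbb E[\Phi]\le nm\,e^{\eta\mu}.
\]
Now fix the choices one vertex at a time, never increasing the conditional expectation of $\Phi$. The terms that depend on $t(u)$ involve only vertices within distance $2$ of $u$. By Lemma~\ref{lem:nd}(b) below, this takes $\tO(\log^2 n)$ deterministic rounds. At the end $\Phi\le nm\,e^{\eta\mu}$. Since $\ln(1+\eta)\ge\eta/(1+\eta)$, every $Y_{v,t}$ is at most
\[
Y=(1+\eta)\bigl(\mu+\eta^{-1}\ln(nm)\bigr).
\]

\paragraph{Coloring.}
Give each layer a palette of $\lfloor Y\rfloor+1$ colors. Every core of layer $t$ greedily colors its vertices with $t(v)=t$, following its order. Cores of one layer are non-adjacent and palettes of different layers are disjoint, so the coloring is proper. It uses at most
\[
m(Y+1)=\frac{1+\eta}{1-\eta}\,d+O(m\log n)\le(1+\eps)d+\tO(\log^2 n)
\]
colors. The computations inside the cores take $O(D)=\tO(\log n)$ rounds.
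\end{proof}

\section{Construction of Staggered Decompositions}\label{sec:construction}

A \emph{$q$-separated network decomposition} is a partition of $V$ into \emph{classes} $U_1,\dots,U_\ell$, together with a partition of each class into \emph{blocks} at pairwise distance more than $q$. We use the following known facts.

\begin{lemma}\label{lem:nd}
The following can be done deterministically, for all integers $q,x\ge1$.
\begin{enumerate}[label=(\alph*)]
\item In $q\cdot\tO(\log^2 n)$ rounds, compute a $q$-separated network decomposition with $O(\log n)$ classes and blocks of weak diameter $O(q\log n)$.
\item In $x\cdot\tO(\log^2 n)$ rounds, execute a sequential procedure that visits the vertices in an arbitrary order and, at each visit, reads and writes only within distance $x$.
\item For $1\le\ell\le2\log n$, in $q\,n^{1/\ell}\polylog n$ rounds, compute a $q$-separated network decomposition with $\ell$ classes and blocks of weak diameter $O(q\,n^{1/\ell}\log n)$.
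\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the algorithm of Ghaffari and Grunau~\cite{GG}, run on the power graph $G^q$. For (b), use (a) with $q=2x+1$ and process the classes one after another, as in~\cite{GKM}.

Decompositions as in (c) appear in~\cite{CR}; here is a short derivation. Let $\beta=n^{-1/\ell}$. To build the next class, declare all unassigned vertices available and visit them in any order. If the visited vertex is still available, grow balls $B_0,B_1,\dots$ around it in the subgraph of $G^q$ induced by the available vertices. Stop when $|B_{y+1}|<(1+\beta)|B_y|$, which happens for some $y=O(\beta^{-1}\log n)$. Make $B_y$ a block, and make all of $B_{y+1}$ unavailable. Less than a $\beta$-fraction of the previously unassigned vertices remain unassigned. Since $\beta^\ell n=1$, none remain after $\ell$ classes. Each class is computed using (b).
\end{proof}

\subsection{Building One Layer}

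Fix integers $r\ge1$ and $R\ge0$, and a $(2R+4r)$-separated network decomposition $U_1,\dots,U_\ell$. Write $d_i(v)=\dist(v,U_i)$, which may be infinite. Given integer radii $R_1,\dots,R_\ell\in[0,R]$, we associate with each block $K$ of class $i$ the cluster
\[
C(K)=\bigl\{u:\dist(u,K)\le R_i+r,\ \text{ and }d_j(u)>R_j-r\text{ for all }j<i\bigr\}.
\]
If $i<\ell$, its core consists of the vertices $u\in C(K)$ with $\dist(u,K)<R_i-r$. If $i=\ell$, its core is all of $C(K)$. Vertices can determine their memberships in $O(R+r)$ rounds. The weak diameter of $C(K)$ exceeds that of $K$ by at most $2(R+r)$.

\begin{lemma}\label{lem:layer}
These clusters satisfy the covering and separated cores properties. Moreover, a ball $B(v,r)$ meets at most one cluster of each class. If it meets the rim of a cluster of class $i$, then
\begin{equation}\label{eq:rim}
|d_i(v)-R_i|\le2r\qquad\text{and}\qquad d_j(v)>R_j-2r\quad\text{for all }j<i.
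\end{equation}
\end{lemma}

\begin{proof}
Given $v$, let $i$ be the smallest index with $d_i(v)\le R_i$. It exists because $v$ belongs to some class. Let $K$ be a block of class $i$ nearest to $v$. The triangle inequality gives $B(v,r)\subseteq C(K)$, which is the covering property.

The $(R+r)$-neighborhoods of distinct blocks of one class are at distance more than $2r$. So clusters of one class are disjoint and non-adjacent, and an $r$-ball meets at most one of them. It also follows that $d_i(u)=\dist(u,K)$ for all $u\in C(K)$ when $K$ has class $i$.

Next let $i<i'$. A vertex in a core of class $i$ has $d_i\le R_i-r-1$, while a vertex in a cluster of class $i'$ has $d_i\ge R_i-r+1$. Two such vertices are neither equal nor adjacent. Thus the cores are separated.

Finally, a vertex $u$ in a rim of class $i$ satisfies $|d_i(u)-R_i|\le r$ and $d_j(u)>R_j-r$ for all $j<i$. If $u\in B(v,r)$, the triangle inequality gives~\eqref{eq:rim}.
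\end{proof}

\subsection{Equally Spaced Radii}

\begin{proof}[Proof of Theorem~\ref{thm:graded}]
Let $R=5rm$, and apply Lemma~\ref{lem:nd}(c) with $q=2R+4r$. Build layer $t$ with $R_1=\dots=R_\ell=5rt$. The grade of a cluster is the class of its block. A family consists of the clusters built from one block in the $m$ layers.

Each family lies in the $(R+r)$-neighborhood of its block. This gives (G3) and the bound $D=O(mr\,n^{1/\ell}\log n)$.

Rims of grade $\ell$ are empty by definition. Two rims of grade $i$ in the same layer come from different blocks, so their distance exceeds $2r$. On a rim of grade $i$ in layer $t$, we have $|d_i-5rt|\le r$. Rims of grade $i$ in different layers are therefore at distance at least $3r$. This proves (G1), which in turn implies that an $r$-ball meets at most $\ell-1$ rims.

For (G2), let $C$ have grade $i$ and layer $t$, and let $C'$ have grade $i'>i$ and layer $t'>t$. On $C$ we have $d_i\le5rt+r$, and on $C'$ we have $d_i>5rt'-r\ge5rt+4r$. So the two clusters are disjoint.

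The other properties follow from Lemma~\ref{lem:layer}. All layers are built in parallel, so the running time is dominated by Lemma~\ref{lem:nd}(c).
\end{proof}

\subsection{Geometrically Distributed Radii}

Equal spacing requires a separation proportional to $m$. We now use much smaller radii. They form a fixed table that works for all graphs, so the vertices need no communication to agree on it.

For vectors $z,Z$ of $\ell$ nonnegative integers, let $N(z,Z)$ be the number of indices $i$ such that $Z_i=z_i$ and $Z_j\le z_j$ for all $j<i$. We allow entries of $z$ to be infinite.

\begin{lemma}\label{lem:table}
For every constant $\eta\in(0,1)$ and every $\ell\ge2$, there are $m=O(\ell\log\ell)$, $P=O(\log\ell)$, and vectors $Z^1,\dots,Z^m\in\{0,\dots,P\}^\ell$ such that $\sum_{t=1}^mN(z,Z^t)\le\eta m$ for every $z$.
\end{lemma}

\begin{proof}
Put $p=\eta/8$, $m=\lceil A\ell\log\ell\rceil$, and $P=\lceil p^{-1}\ln(4m\ell)\rceil$, where $A=A(\eta)$ is a large constant. Draw all entries independently, with $\Pr[Z^t_i=x]=p(1-p)^x$ for $x=0,1,\dots$. The probability that some entry exceeds $P$ is at most $m\ell e^{-pP}\le1/4$.

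Fix $z$ and $t$, and condition on the set $I=\{i:Z^t_i\ge z_i\}$. The geometric distribution is memoryless, so the events $Z^t_i=z_i$ for $i\in I$ are independent and have probability $p$ each. We have $N(z,Z^t)\ge x$ only if $|I|\ge x$ and these events occur for the first $x$ elements of $I$. Hence $\Pr[N(z,Z^t)\ge x]\le p^x$, and
\[
\mathbb E\bigl[2^{N(z,Z^t)}\bigr]\le1+\sum_{x\ge1}2^{x-1}p^x\le1+2p.
\]
By independence and Markov's inequality,
\[
\Pr\Bigl[\sum_tN(z,Z^t)>\eta m\Bigr]\le e^{2pm}2^{-\eta m}\le e^{-\eta m/3}.
\]
For large $A$, we have $(P+2)^\ell e^{-\eta m/3}\le1/4$. So, with probability at least $1/2$, all entries are at most $P$ and the required inequality holds for all $z\in\{0,\dots,P+1\}^\ell$. It then holds for every $z$, because lowering an entry of $z$ from above $P+1$ to $P+1$ changes none of the values $N(z,Z^t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
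Let $\ell=\Theta(\log n)$ be the bound on the number of classes in Lemma~\ref{lem:nd}(a). Every vertex computes the lexicographically first table that satisfies Lemma~\ref{lem:table}. Put $R=5rP$, and apply Lemma~\ref{lem:nd}(a) with $q=2R+4r=O(r\log\log n)$. This takes $r\cdot\tO(\log^2 n)$ rounds.

Build layer $t$ with the radii $R_i=5rZ^t_i$. There are $m=\tO(\log n)$ layers, and $D=r\cdot\tO(\log n)$. By Lemma~\ref{lem:layer}, only the few rims property remains to be checked.

Fix $v$. Let $z_i$ be the smallest nonnegative integer with $5rz_i\ge d_i(v)-2r$, or $z_i=\infty$ if $d_i(v)=\infty$. If $Z^t_i<z_i$, then $R_i<d_i(v)-2r$. If $Z^t_i>z_i$, then $R_i\ge d_i(v)+3r$. Condition~\eqref{eq:rim} therefore forces $Z^t_i=z_i$ and $Z^t_j\le z_j$ for all $j<i$. So $B(v,r)$ meets at most $N(z,Z^t)$ rims in layer $t$, and at most $\eta m$ rims in total.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusion}

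For a hereditary class, the existence of an approximation scheme as in Theorem~\ref{thm:char} is a question of graph theory alone. For perfect graphs, the price of polylogarithmic time is additive, apart from a factor $1+\eps$, and we have determined the order of the additive term.

Our approximation ratios approach $1$ only when the number of colors exceeds a polylogarithmic threshold. In particular, we do not improve the list edge coloring bound of~\cite{CD} for constant $\Delta$. For perfect graphs, Theorem~\ref{thm:lower} shows that a threshold is necessary. We know of no such obstruction for degenerate graphs. Do $(1+\eps)d$ colors suffice in polylogarithmic time for every $d\ge d_0(\eps)$?

Two further questions concern the characterization. If a hereditary class satisfies $\chi\le C\chi_r$ for a constant $C$ and polylogarithmic $r$, can it be colored with $O(\chi)+\polylog n$ colors in polylogarithmic time? Our method pays the gap between $\chi$ and $\chi_r$ once in every layer, so it does not reach this case. And does an analogue of Theorem~\ref{thm:char} hold for the list chromatic number?

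\end{document}
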